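# Minimax risk for average treatment effects with discrete confounding: every overlap level and the exact constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax mean-squared error for the average treatment effect with binary treatment and outcome, a confounder with $d$ categories, and propensities in $[\epsilon,1-\epsilon]$. Put $\gamma=1-2\epsilon$. For all $n,d\ge1$ and $0<\epsilon\le1/2$, the risk is within universal constant factors of

$$\min\left\{1,\ \frac1{n\epsilon}+\gamma^2\min\Big\{1,\frac{d}{n\epsilon\log(e+\gamma^2d)}\Big\}^2\right\},$$

and one estimator attains this order without knowing $\epsilon$. This solves the problem, left open by CausalSmith [2026], of overlap that varies with the sample size. For fixed $\epsilon<1/2$ we also find the leading constant. Uniformly in $d$, the risk is asymptotic to

$$\frac1{4\epsilon(1-\epsilon)n}+B_\epsilon\Big(\frac d{4n\log(ed)}\Big)^2,$$

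where $B_\epsilon$ is the value of a convex approximation problem for band-limited functions on the plane.

## 1 Introduction

Adjusting for a discrete confounder is easy when every category contains many treated and many control units. When the number of categories grows with the sample size, many categories lack one arm. The resulting bias can then dominate the sampling error.

Zeng et al. [2024] formulated this difficulty as a minimax problem with no restriction linking different categories. CausalSmith [2026] matched their lower bound and showed that the minimax risk has order

$$\frac1n+\frac{d^2}{n^2(\log n)^2}.\tag{1}$$

That theorem fixes $\epsilon\in(0,1/2)$ and requires $n\ge N_\epsilon$ and $d\le\rho_\epsilon n\log n$. Its upper and lower constants depend on $\epsilon$ and are not matched.

We strengthen it in two ways. Theorem 1 gives the risk up to universal constants for every $(n,d,\epsilon)$. It covers weak overlap, the approach to randomization, and arbitrarily large alphabets, and its estimator does not use $\epsilon$. Theorem 2 replaces the order in (1) by an asymptotic equality that is uniform in $d$. For example, when $d=o(n\log n)$,

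$$\mathsf R_{n,d,\epsilon}\sim\frac1{4\epsilon(1-\epsilon)n}+\frac{\kappa_\epsilon^2d^2}{16n^2\log^2(ed)}.\tag{2}$$

Here $\kappa_\epsilon$ is an extremal constant. It satisfies $\kappa_\epsilon\sim\pi(1-2\epsilon)$ as $\epsilon\uparrow1/2$ and $\epsilon\kappa_\epsilon\to0.532\ldots$ as $\epsilon\downarrow0$.

Our estimators add a bias correction to the ratio estimator in every category, without sorting categories by abundance. The remaining bias is a band-limited function of the square roots of the cell intensities. The lower bounds use pairs of priors whose difference, suitably weighted, has no low frequencies.

Section 2 reviews earlier work, Section 3 defines the model and estimators, and Sections 4 and 5 state and discuss the results. The appendices contain the proofs.

## 2 Related work

The target is the adjustment functional of Rosenbaum and Rubin [1983]. The coefficient $1/\{4\epsilon(1-\epsilon)\}$ in (2) is the largest value over the model of the efficiency bound of Hahn [1998].

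Estimating an approximation without bias, and proving optimality with dual priors, is the method of Lepski et al. [1999] and Cai and Low [2011]. The latter obtained an exact constant in a Gaussian problem. Jiao et al. [2015] and Wu and Yang [2016] developed the method for large alphabets, and Ma et al. [2021] applied Chebyshev corrections to off-policy evaluation. Polyanskiy and Wu [2019] use convex duality and complex analysis to characterize risks up to constant factors. Teh and Polyanskiy [2023] compare Poisson and Gaussian mixtures.

Several of our tools are classical. Lemma 1 is Parseval's identity for Charlier polynomials, written with the norm of Bargmann [1961]. The kernel in Lemma 6 is an instance of the Hille–Hardy kernel, which Polyanskiy and Wu [2021] used with gamma priors for empirical Bayes lower bounds. The adaptive step follows the comparison idea of Lepski [1990].

The closest results are those of Zeng et al. [2024] and CausalSmith [2026]; the second is also described by Tan and Syrgkanis [2026]. Zeng et al. bound the plug-in risk by a multiple of $d^2/(n\epsilon)^2+1/(n\epsilon)$ and prove the lower bound in (1) at fixed overlap. From them we take the idea of placing reweighted priors on lines in the overlap cone that miss its vertex.

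CausalSmith proves the upper bound in (1) with a ratio–polynomial hybrid. Our function $G$ below is, up to dilation, the square of the scaling limit of its Chebyshev residual. That paper also obtains the upper envelope

$$\frac1n+\min\Big\{\frac{d^2}{n^2(\log n)^2},\gamma^2\Big\}\tag{3}$$

with an $\epsilon$-dependent constant and an oracle choice between two estimators. It asks for a matching lower envelope when $\epsilon$ varies with $n$. Theorem 1 shows that (3) is not sharp and identifies the correct order.

## 3 Setup and assumptions

Constants $c,C$ are positive and universal unless stated otherwise. We write $\gamma=1-2\epsilon$ and $d\wedge n=\min\{d,n\}$.

**Assumption 1 (Sampling).** The observations $(X_i,A_i,Y_i)$, $i\le n$, are iid from a law $P$ on $\{1,\dots,d\}\times\{0,1\}^2$. Put $p_k=P(X=k)$, $\pi_k=P(A=1\mid X=k)$, $\mu_{ak}=\mathbb E[Y\mid A=a,X=k]$, and $m_{ak}=2\mu_{ak}-1$.

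**Assumption 2 (Overlap).** Whenever $p_k>0$, we have $\epsilon\le\pi_k\le1-\epsilon$.

**Definition 1 (Target and risk).** With the supremum over laws satisfying both assumptions,

$$\tau(P)=\sum_kp_k(\mu_{1k}-\mu_{0k}),\qquad \mathsf R_{n,d,\epsilon}=\inf_{\widehat\tau}\sup_P\mathbb E_P(\widehat\tau-\tau(P))^2.$$

Under consistency and conditional exchangeability, $\tau(P)$ is the average treatment effect. Auxiliary randomization does not lower the risk, by Jensen's inequality.

**Definition 2 (Poisson counts).** A Poisson sample of intensity $n'$ is an iid sample whose size is independently $\mathrm{Poi}(n')$. Its categories are independent. The arm counts $N_{1k},N_{0k}$ are independent Poisson variables with mean vector $x^{(k)}=n'p_k(\pi_k,1-\pi_k)$. This vector lies in

$$\mathcal C_\epsilon=\{x=(x_1,x_0)\in\mathbb R_+^2:\ x_1,x_0\ge\epsilon\lambda\},\qquad\lambda=x_1+x_0.$$

Let $N_k=N_{1k}+N_{0k}$. Let $\widehat m_{ak}$ be the average of $2Y-1$ in arm $a$ of category $k$, or zero if that arm is empty.

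**Definition 3 (Corrected ratio statistic).** A pair $F=(F_1,F_0)$ is *admissible* if each $F_a$ is entire of exponential type on $\mathbb C^2$, is real on $\mathbb R^2$, and equals $\lambda$ when $x_a=0$. The *lift* of $F_a$ is

$$f_a(i,j)=\sum_{r\le i}\sum_{s\le j}\binom ir\binom js\partial_{x_1}^r\partial_{x_0}^sF_a(0).$$

For a Poisson sample of intensity $n'$, set

$$T_F=\frac1{2n'}\sum_k\Big[\widehat m_{1k}\{N_k-f_1(N_{1k},N_{0k})\}-\widehat m_{0k}\{N_k-f_0(N_{1k},N_{0k})\}\Big].$$

Omitting the lifts gives the plug-in statistic $T_{\rm pl}$.

**Definition 4 (Adaptive estimator).** With $\operatorname{sinc}w=\sin(w)/w$, define for $\ell\ge1$

$$G(w)=\operatorname{sinc}^4(\sqrt w/8),\qquad F_a^\ell(x)=(x_{1-a}-x_a)G(\ell x_a),\qquad T_\ell=T_{F^\ell}.$$

Draw two independent $\mathrm{Poi}(n/4)$ sizes. If their sum exceeds $n$, return zero. Otherwise take two consecutive subsamples of these sizes, and set $n'=n/4$. Compute $T_\ell$ and $U_j=T_{2^j}-T_{2^{j-1}}$ from the first subsample, and the corresponding $U'_j$ from the second. Put

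$$J=\lfloor\log_2\log(e+d)\rfloor,\qquad t_j=e^{2^j/4}\frac{\sqrt{d\wedge n}}n,\qquad\widetilde\tau=T_1+\sum_{j=1}^JU_j\mathbf 1\{|U'_j|>t_j\},$$

and return $\widetilde\tau$ clipped to $[-1,1]$. The estimator $\widehat\tau^{\rm ad}$ is the expectation of the returned value over the two sizes.

**Definition 5 (Extremal problem).** Let $\mathcal W_s$ consist of the entire functions on $\mathbb C^2$ that are even in each coordinate, real and bounded on $\mathbb R^2$, and $O(e^{t|z|})$ for every $t>s$. For $\epsilon<1/2$, map $\mathbb R^2$ onto $\mathcal C_\epsilon$ by

$$x_1(z)=\epsilon z_1^2+(1-\epsilon)z_2^2,\qquad x_0(z)=(1-\epsilon)z_1^2+\epsilon z_2^2.$$

Functions of $x$ are regarded as functions of $z$ through this map, so $\lambda=z_1^2+z_2^2$. For $W=(W_1,W_0)\in\mathcal W_1^2$, put $\mathcal E_W=\frac12\sum_a|\lambda-x_aW_a|$ on $\mathbb R^2$. Define

$$\kappa_\epsilon=\inf_W\sup_{\mathbb R^2}\mathcal E_W,\qquad B_\epsilon(\theta)=\inf\{u\theta+v:\ u,v\ge0,\ \mathcal E_W\le u+v\lambda\text{ for some }W\}.$$

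Here $u$ measures bias per category and $v$ measures bias per unit of probability mass.

## 4 Main results

**Theorem 1 (Adaptive minimax rate at every overlap level).** *Put $L=\log(e+\gamma^2d)$ and*

$$r_{n,d,\epsilon}=\min\left\{1,\ \frac1{n\epsilon}+\gamma^2\min\Big\{1,\frac d{n\epsilon L}\Big\}^2\right\}.$$

*There are universal $c,C>0$ such that, for all $n,d\ge1$ and $0<\epsilon\le1/2$,*

$$c\,r_{n,d,\epsilon}\le\mathsf R_{n,d,\epsilon}\le\sup_P\mathbb E_P(\widehat\tau^{\rm ad}-\tau(P))^2\le C\,r_{n,d,\epsilon}.$$

For fixed $\epsilon<1/2$ and $d=O(n\log n)$ this recovers (1). Both rates have order $1/n$ when $d\le\sqrt n$, and $L\asymp\log n$ otherwise.

**Theorem 2 (Exact asymptotic risk).** *Fix $0<\epsilon<1/2$. As $n\to\infty$, uniformly over $d\ge1$,*

$$\mathsf R_{n,d,\epsilon}=(1+o(1))\left\{\frac1{4\epsilon(1-\epsilon)n}+B_\epsilon\Big(\frac d{4n\log(ed)}\Big)^2\right\}.$$

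**Proposition 1 (The limiting constants).** *Let $0<\epsilon<1/2$ and $c_*=\max_{t\ge0}t^2/\cosh t=1.064\ldots$.*

- ***(Shape.)*** *The function $B_\epsilon$ is positive, concave and nondecreasing on $(0,\infty)$, with*
$$\lim_{\theta\downarrow0}\frac{B_\epsilon(\theta)}\theta=\kappa_\epsilon,\qquad\lim_{\theta\to\infty}B_\epsilon(\theta)=\frac\gamma{2(1-\epsilon)}.$$
- ***(Explicit bounds.)***
$$\max\Big\{\frac{\pi\gamma}{2(1-\epsilon)},\frac{c_*\gamma}{2\epsilon}\Big\}\le\kappa_\epsilon\le\frac{\pi\gamma}{2\epsilon}.$$
- ***(Endpoints.)*** *We have $\kappa_\epsilon\sim\pi\gamma$ as $\epsilon\uparrow1/2$, and $\kappa_\epsilon\sim c_*/(2\epsilon)$ as $\epsilon\downarrow0$.*

## 5 Discussion and extensions

Near randomization, the gains from small $\gamma$ and from a moderate alphabet multiply, whereas (3) uses only the better of the two. With $d\asymp n^{7/8}$ and $\gamma=n^{-1/8}$, the expression (3) has order $n^{-1/4}/\log^2n$. The true risk has order $n^{-1/2}/\log^2n$.

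The logarithm also changes. With $d=n$ and $\gamma=n^{-1/2}\log n$, the risk has order $(\log n/\log\log n)^2/n$. Multiplying the second term of (1) by $\gamma^2$ would wrongly predict $1/n$.

Under weak overlap the effective sample size is $n\epsilon$. Along sequences with $\epsilon\le1/4$, uniformly consistent estimation is possible exactly when $n\epsilon\to\infty$ and $d=o(n\epsilon\log(ed))$.

Theorem 2 describes both transitions in (1). If $d\sim b\sqrt n\log n$, then

$$n\mathsf R_{n,d,\epsilon}\to\frac1{4\epsilon(1-\epsilon)}+\frac{\kappa_\epsilon^2b^2}4.$$

If $d\sim bn\log n$, then $\mathsf R_{n,d,\epsilon}\to B_\epsilon(b/4)^2$. For still larger alphabets the limit is $\gamma^2/\{4(1-\epsilon)^2\}$.

**Limitations and future work.** We have no closed form for $\kappa_\epsilon$ at interior $\epsilon$, although the bounds in Proposition 1 always differ by a factor below three. Theorem 2 gives no rate for its $o(1)$ term, and its estimators depend on $\epsilon$. We prove adaptation to the rate but leave adaptation to the exact constant open.

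# Appendices

## A Proofs and auxiliary lemmas

We use two classical inequalities [Boas, 1954, Chapters 6 and 11]. If $h$ is entire of exponential type at most $s$, and real and bounded on $\mathbb R$, then

$$|h(t+iy)|\le\|h\|_\infty\cosh(sy),\qquad\|h'\|_\infty\le s\|h\|_\infty.\tag{4}$$

Supremum norms are taken over real arguments. Applying (4) along lines gives, for $W\in\mathcal W_s$,

$$|W(z)|\le\|W\|_\infty e^{s|\operatorname{Im}z|},\qquad\|\nabla W\|_\infty\le s\|W\|_\infty.\tag{5}$$

The function $G$ satisfies $G(0)=1$, $0\le G\le1$ on $\mathbb R_+$, and

$$|G(w)|\le C(1+|w|)^{-2}e^{|\operatorname{Im}\sqrt w|/2}\qquad(w\in\mathbb C).\tag{6}$$

Fourier transforms use the kernel $e^{i\xi\cdot z}$. Fix a real even Schwartz function $\varphi$ on $\mathbb R$ whose transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

The first four lemmas serve the upper bounds. Write $\mathbb E_x$ for expectation over independent Poisson counts with mean vector $x$.

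**Lemma 1 (Moments of a lift).** *Let $Z=(Z_1,Z_0)$ have independent standard complex Gaussian coordinates, with $\mathbb E|Z_a|^2=1$. For $x\in\mathbb R_+^2$, put $x'_a=x_a+\sqrt{x_a}Z_a$ and $\lambda'=x'_1+x'_0$. For admissible $F$,*

$$\mathbb E_xf_a=F_a(x),\qquad\mathbb E_xf_a^2=\mathbb E|F_a(x')|^2.$$

*Moreover,*

$$|\operatorname{Im}\sqrt{x'_a}|\le\frac{|Z_a|}2,\qquad|\operatorname{Im}\sqrt{\lambda'}|\le\frac{|Z|}2,\qquad|x'_1|+|x'_0|\le|\lambda'|+\frac{|Z|^2}2.\tag{7}$$

*Proof.* The lift of $e^{\zeta\cdot x}$ is $f_\zeta=\prod_a(1+\zeta_a)^{N_a}$. It has mean $e^{\zeta\cdot x}$, and

$$\mathbb E_xf_\zeta\overline{f_\xi}=\exp\sum_ax_a(\zeta_a+\bar\xi_a+\zeta_a\bar\xi_a)=\mathbb E\,e^{\zeta\cdot x'}\overline{e^{\xi\cdot x'}}.$$

Cauchy's estimates give $|\partial^\alpha F_a(0)|\le K^{1+|\alpha|}$ for some $K$. Hence $F_a(x)$ is the average of $e^{\zeta\cdot x}\sum_\alpha\partial^\alpha F_a(0)\zeta^{-\alpha}$ over the torus $|\zeta_1|=|\zeta_0|=2K$. Both moment identities follow by Fubini's theorem.

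If $\sqrt{x'_a}=p+ih$, then

$$x_a|Z_a|^2=|x'_a-x_a|^2=(p^2+h^2-x_a)^2+4x_ah^2.$$

This gives the first bound in (7), the case $x_a=0$ being trivial. The second follows in the same way from $|\lambda'-\lambda|\le\sqrt\lambda|Z|$. For the third, use $|w|=\operatorname{Re}w+2(\operatorname{Im}\sqrt w)^2$. ∎

**Lemma 2 (Bias and variance).** *For admissible $F$ and a Poisson sample of intensity $n'$,*

$$\mathbb ET_F-\tau=-\frac1{2n'}\sum_k\{m_{1k}F_1(x^{(k)})-m_{0k}F_0(x^{(k)})\},$$

$$\operatorname{sd}(T_{\rm pl})\le\frac1{\sqrt{4\epsilon(1-\epsilon)n'}}+\frac{C\sqrt{d\wedge n'}}{n'\epsilon},\qquad\operatorname{Var}(T_F-T_{\rm pl})\le\frac1{n'^2}\sum_{k,a}\mathbb E_{x^{(k)}}f_a^2.$$

*Proof.* Fix a category of positive mass and drop its index. Admissibility gives $N-f_a=0$ when $N_a=0$. Therefore $\mathbb E[\widehat m_a(N-f_a)]=m_a(\lambda-F_a)$, which proves the bias formula. The last inequality follows from $|\widehat m_a|\le1$ and independence of categories.

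For the plug-in statistic, put $S_a=N_a(\widehat m_a-m_a)$ and define $r_a$ by

$$N\widehat m_a=Nm_a+(\lambda/x_a)S_a+r_a.$$

The variables $N,S_1,S_0$ are uncorrelated. With $\pi=x_1/\lambda$, the variance of $N(\widehat m_1-\widehat m_0)-r_1+r_0$ is thus

$$\lambda\Big\{(m_1-m_0)^2+\frac{1-m_1^2}\pi+\frac{1-m_0^2}{1-\pi}\Big\}\le\frac\lambda{\pi(1-\pi)}\le\frac\lambda{\epsilon(1-\epsilon)},$$

by Cauchy–Schwarz.

Let $\rho=x_{1-a}/x_a\le1/\epsilon$. On $\{N_a=0\}$ we have $r_a=-Nm_a$, which contributes at most $(\rho x_a+\rho^2x_a^2)e^{-x_a}$ to $\mathbb Er_a^2$. Elsewhere $r_a=S_a(N_{1-a}/N_a-\rho)$, which contributes at most

$$\mathbb E\Big[\frac{\rho x_a+\rho^2(N_a-x_a)^2}{N_a};N_a\ge1\Big]\le\min\Big\{(\rho+\rho^2)x_a,\ 2\rho+2\rho^2\Big(1+\frac1{x_a}\Big)\Big\}.$$

The second entry uses $1/N_a\le2/(N_a+1)$ and $\mathbb E[g(N_a)/(N_a+1)]\le\mathbb Eg(N_a-1)/x_a$ for $g\ge0$. Hence $\mathbb Er_a^2\le C\epsilon^{-2}(1\wedge\lambda)$. Sum over categories and apply the triangle inequality for standard deviations. ∎

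**Lemma 3 (The basic corrections).** *For $\ell\ge1$ and $x\in\mathcal C_\epsilon$, the pair $F^\ell$ and its lifts satisfy*

$$|F_a^\ell|+\sum_{j\ge1}|F_a^{2^j\ell}-F_a^{2^{j-1}\ell}|\le C\gamma\min\Big\{\lambda,\frac1{\epsilon\ell}\Big\},\qquad\mathbb E_x(f_a^\ell)^2\le\frac{Ce^{\ell/8}}{\epsilon^2}(1\wedge\lambda).$$

*Proof.* For $w>0$ we have $G(w)\le C\min\{1,1/w\}$ and $|G(2w)-G(w)|\le C\min\{w,1/w\}$. The first claim follows by summing a geometric series, since $|x_1-x_0|\le\gamma\lambda$ and $x_a\ge\epsilon\lambda$.

In the notation of Lemma 1, $|x'_1-x'_0|\le\lambda+\sqrt\lambda|Z|$ and $\epsilon\lambda\le x_a\le2|x'_a|+|Z|^2$. Treating $\lambda\le1$ and $\lambda>1$ separately, (6) and (7) give

$$|F_a^\ell(x')|\le C\epsilon^{-1}\sqrt{1\wedge\lambda}\,(1+|Z|^2)e^{\sqrt\ell|Z|/4}.$$

Square, use $\sqrt\ell|Z|/2\le|Z|^2/2+\ell/8$, and apply Lemma 1. ∎

The next lemma shows that every competitor in Definition 5 can be realized by an estimator. The obstacle is that the counts have means $x(z)$, whereas the band limit is imposed in $z$. Truncating in the polar angle leaves only polynomials and functions of $\lambda$, which the counts estimate at the right cost.

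**Lemma 4 (Realizing a band-limited bias).** *Fix $\epsilon<1/2$, $0<\eta<1/4$, and $W\in\mathcal W_1^2$ with $\mathcal E_W\le u+v\lambda$. There is an admissible $F$ such that*

$$\tfrac12(|F_1|+|F_0|)\le u+\eta+v\lambda\quad\text{on }\mathcal C_\epsilon.$$

*For $\ell\ge1$, the lifts of the admissible pair $F(\ell\,\cdot)/\ell$ satisfy*

$$\sup_{x\in\mathcal C_\epsilon}\mathbb E_xf_a^2\le C\ell^Ce^{(1+\eta)^3\ell/4},$$

*where $C$ depends on $\epsilon,\eta,W$.*

*Proof.* Write $F_a^1=\lambda-x_aW_a^*$, where

$$W_a^*=\lambda\frac{1-G(x_a)}{x_a}+2G(x_a)\in\mathcal W_{1/2}.$$

Let $\psi_t=G(t^2\lambda)\in\mathcal W_{t/2}$ and $V_a=\psi_t(W_a^*-W_a)$. Then

$$F_a^1+x_aV_a=\psi_t(\lambda-x_aW_a)+(1-\psi_t)F_a^1.$$

Since $F_a^1$ vanishes at infinity on $\mathbb R^2$, we can choose $t\le\eta$ so that the last term is uniformly at most $\eta/2$ in absolute value. Both $V_a$ and $\lambda V_a$ belong to $\mathcal W_{1+\eta}$, and $\lambda V_a$ vanishes at infinity.

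Let $\widetilde V_a$ be a Fejér mean of $V_a$ in the polar angle. Rotations act continuously on $C_0(\mathbb R^2)$, so a mean of high enough order has $\sup\lambda|\widetilde V_a-V_a|\le\eta/2$. Thus $F_a=F_a^1+x_a\widetilde V_a$ satisfies the first bound.

By evenness, $\widetilde V_a$ is a finite linear combination of the terms $V_{aj}(r)\cos(2j\phi)$, where

$$V_{aj}(r)=\int_0^{2\pi}V_a(r\cos\phi,r\sin\phi)\cos(2j\phi)\,d\phi.$$

This is an even entire function of $r$. It vanishes to order $2j$ at zero, because Taylor terms of lower degree contain no such harmonic. Write it as $r^{2j}g_{aj}(r^2)$. Applying (5) to $V_a$ and $\lambda V_a$ gives

$$(1+|w|)^{j+1}|g_{aj}(w)|\le Ce^{(1+\eta)|\operatorname{Im}\sqrt w|}.$$

Also $r^{2j}\cos(2j\phi)$ is a homogeneous polynomial of degree $j$ in $(z_1^2,z_2^2)$, and hence in $x$, because $\epsilon\ne1/2$. Therefore

$$F_a(x)=F_a^1(x)+\sum_{j\le M}P_{aj}(x)g_{aj}(\lambda)$$

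for some $M$, with $P_{aj}$ homogeneous of degree $j+1$ and divisible by $x_a$. So $F$ is admissible.

By (7), the last sum evaluated at $\ell x'$ has modulus at most $C(1+\ell|Z|^2)^{M+1}e^{(1+\eta)\sqrt\ell|Z|/2}$. Finally,

$$(1+\eta)\sqrt\ell|Z|\le\frac{|Z|^2}{1+\eta}+\frac{(1+\eta)^3\ell}4.$$

Lemmas 1 and 3 now give the second bound. ∎

The remaining lemmas serve the lower bounds. For a signed sequence $p$ and a nonnegative sequence $q$, put $\chi^2(p;q)=\sum p^2/q$, with $0/0=0$. This quantity is multiplicative over products. It does not increase when $q$ increases or when one Markov kernel is applied to both arguments.

For a signed measure $D$ on $\mathcal C_\epsilon$, let

$$\mathsf PD(i,j)=\int e^{-\lambda}\frac{x_1^ix_0^j}{i!\,j!}\,dD.$$

We write $gD$ for the measure with density $g$ with respect to $D$, and $\Phi_\#D$ for a pushforward.

**Lemma 5 (Reduction to priors).** *For $\alpha>0$ and $t\ge0$, put*

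$$\beta_\alpha(t)=\frac\alpha{2(2\alpha+1)}\Big\{\frac1{2\alpha+\epsilon t}+\frac1{2\alpha+(1-\epsilon)t}\Big\}.$$

*Then $\mathsf R_{n,d,\epsilon}\ge\beta_\alpha(n)$.*

*Next let $d\ge2$, $0<\eta\le1$ and $n'=(1+\eta)n$. Let $\nu,\Lambda$ be measures on $\mathcal C_\epsilon$ with combined mass at most $d-1$ and with $n_0=n'-\int\lambda\,d(\nu+\Lambda)\ge0$. For signed measures with $|D_a|\le\nu$, define*

$$\Delta=\frac1{2n'}\int\lambda\,d(D_1+D_0),\qquad\Sigma^2=\frac1{n'^2}\int\lambda^2\,d(\nu+\Lambda),\qquad\chi=\sum_a\chi^2\big(\mathsf P(x_aD_a);\mathsf P(x_a\Lambda)\big).$$

*Then*

$$\sqrt{\mathsf R_{n,d,\epsilon}}+C_\eta\Big(\Sigma+\frac1n\Big)\ge\Big\{\Delta^2(1-\sqrt{2\chi})_++\frac{n_0^2}{n'^2}\beta_\alpha(n_0)\Big\}^{1/2}.\tag{8}$$

*Proof.* A $\mathrm{Beta}(\alpha,\alpha)$ success probability has Bayes risk $\alpha/\{2(2\alpha+1)(2\alpha+N)\}$ after $N$ trials. Use one category with propensity $\epsilon$ and independent such priors in its two arms. Jensen's inequality proves the first claim.

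*The prior.* For (8), give category $d$ this prior and Poisson intensity $n_0$. Independently draw a fair sign $\omega$. Given $\omega$, draw the other $d-1$ intensity vectors independently from $(\nu+\Lambda)/(d-1)$, placing the unused probability at the origin.

Let $h_a=dD_a/d\nu$. For a draw from the component $\nu$, let $m_1,m_0$ be independent signs with means $\omega h_1$ and $-\omega h_0$. For other draws use independent fair signs. Generate Poisson data with these parameters.

*Indistinguishability.* The data in one of these categories consist of its two counts and the signs of its nonempty arms. Append an independent fair sign for each empty arm, and call the resulting law $Q_\omega$. For signs $b_1,b_0$,

$$(Q_+-Q_-)(i,j,b_1,b_0)=\frac{b_1\mathbf 1_{i\ge1}\mathsf PD_1(i,j)-b_0\mathbf 1_{j\ge1}\mathsf PD_0(i,j)}{2(d-1)},\qquad Q_\pm\ge\frac{\mathsf P\Lambda(i,j)}{4(d-1)}.$$

We have $\mathsf PD(i+1,j)=\mathsf P(x_1D)(i,j)/(i+1)$, and similarly in the other coordinate. Summing over the signs and shifting indices gives

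$$\chi^2(Q_+-Q_-;Q_++Q_-)\le\frac{2\chi}{d-1}.$$

This dominates the squared Hellinger distance, which is subadditive over products. The laws of the first $d-1$ categories under $\omega=\pm1$ are therefore within $\sqrt{2\chi}$ in total variation. So the Bayes risk for $\omega\Delta$ is at least $\Delta^2(1-\sqrt{2\chi})_+$.

By independence, the Bayes risk for

$$T^*=\omega\Delta+(n_0/n')(\mu_{1d}-\mu_{0d})$$

is at least the square of the right side of (8).

*Return to a fixed sample size.* The total intensity $M$ has mean $n'$ and variance at most $n'^2\Sigma^2$. Normalizing the intensities gives a law $P$ in the model, chosen arbitrarily if $M=0$. Put $T=(M/n')\tau(P)$. Then $\|T-\tau(P)\|_2\le\Sigma$. Conditional independence given $\omega$ also gives $\|T-T^*\|_2\le\Sigma$.

Apply any $n$-sample estimator to the first $n$ Poisson observations in random order, and return zero if there are fewer. This adds to its worst-case risk at most

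$$\Pr\{M<(1+\eta/2)n\}+\Pr\{\mathrm{Poi}((1+\eta/2)n)<n\}\le C_\eta(\Sigma^2+n^{-2}),$$

by Chebyshev's and Chernoff's inequalities. The triangle inequality in $L^2$ proves (8). ∎

For a signed measure $E$ on $\mathbb R^r$, write $\|E\|$ for its total variation mass and put

$$\mathsf QE(j)=\int\prod_{l\le r}\frac{e^{-z_l^2}z_l^{2j_l}}{j_l!}\,dE.$$

Let $\Gamma_\eta$ be the Gaussian law with density proportional to $\exp[-\{(1+\eta)^2-1\}|z|^2]$.

**Lemma 6 (Spectral gap).** *Let $r\in\{1,2\}$ and $\eta>0$. If $E$ is even in each coordinate and $\widehat E(\xi)=0$ for $|\xi|^2<\ell$, then*

$$\chi^2\big(\mathsf Q(e^{-\eta|z|^2}E);\mathsf Q(|z|^2\Gamma_\eta)\big)\le C_\eta\|E\|^2e^{-\ell/\{4(1+\eta)\}}.$$

*Proof.* Put $q=(1+\eta)^{-2}$. Gaussian integration gives $\mathsf Q\Gamma_\eta(j)=\prod_lg_{j_l}$, where $g_i=\sqrt{1-q}\binom{2i}i(q/4)^i$. Since $(i+1)g_{i+1}=q(i+\frac12)g_i$, we have $\mathsf Q(|z|^2\Gamma_\eta)\ge\frac q2\mathsf Q\Gamma_\eta$. Also

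$$\sum_{i\ge0}\frac{(st)^{2i}}{(i!)^2g_i}=\frac{\cosh\{2(1+\eta)st\}}{\sqrt{1-q}}.$$

By evenness of $E$, each hyperbolic cosine can be replaced by an exponential inside the double integral. Hence

$$\chi^2\big(\mathsf Q(e^{-\eta|z|^2}E);\mathsf Q\Gamma_\eta\big)=(1-q)^{-r/2}\iint e^{-(1+\eta)|z-z'|^2}dE(z)\,dE(z').$$

The double integral equals $\mathbb E|\widehat E(\xi)|^2$ for $\xi\sim N(0,2(1+\eta)I_r)$. Finally, $\Pr\{|\xi|^2\ge\ell\}\le e^{-\ell/\{4(1+\eta)\}}$ for $r\le2$. ∎

**Lemma 7 (Duality).** *Let $\epsilon<1/2$ and $\theta>0$. There are a measure $\nu^*$ and signed measures $D_1^*,D_0^*$ on $\mathbb R^2$, all even in each coordinate, such that*

$$|D_a^*|\le\nu^*,\qquad\nu^*(\mathbb R^2)\le\theta,\qquad\int\lambda\,d\nu^*\le1,\qquad\frac12\int\lambda\,d(D_1^*+D_0^*)\ge B_\epsilon(\theta),$$

*and the Fourier transform of $x_aD_a^*$ vanishes on the open unit disc.*

*Proof.* Consider pairs $F$ of real continuous functions on $\mathbb R^2$ that are even in each coordinate and $o(\lambda)$ at infinity. Give them the norm

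$$\|F\|=\inf\{u\theta+v:\ u,v\ge0,\ \tfrac12(|F_1|+|F_0|)\le u+v\lambda\}.$$

It is equivalent to the supremum norm with weight $(1+\lambda)^{-1}$. Since $F_a^1=\lambda-x_aW_a^*$, the distance from $F^1$ to the subspace

$$\{(x_1V_1,x_0V_0):V_a\in\mathcal W_1\cap C_0(\mathbb R^2)\}$$

is at least $B_\epsilon(\theta)$. By Hahn–Banach, some functional of norm at most one vanishes on this subspace and is at least $B_\epsilon(\theta)$ at $F^1$. By the Riesz theorem it has the form $\frac12\sum_a\int F_a\,dD_a^*$, with even measures that integrate $1+\lambda$.

Let $\nu^*=|D_1^*|\vee|D_0^*|$. Choose even measurable $h_a$ with $|h_1|+|h_0|\le1$ and $h_1D_1^*+h_0D_0^*=\nu^*$. Approximate $h$ in $L^1((1+\lambda)\nu^*)$ by continuous compactly supported even pairs obeying the same inequality. Applying the functional to the resulting approximations of $2h$ and $2\lambda h$ gives $\nu^*(\mathbb R^2)\le\theta$ and $\int\lambda\,d\nu^*\le1$.

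If $V\in\mathcal W_s$ with $s<1$, then $G(t^2\lambda)V\in\mathcal W_1\cap C_0$ for small $t$. Letting $t\downarrow0$ gives $\int Vx_a\,dD_a^*=0$. The choice $V=W_a^*$ yields the last displayed inequality in the statement. The choices $V=\cos(\xi_1z_1)\cos(\xi_2z_2)$ with $|\xi|<1$ yield the Fourier claim. ∎

## B Verification note

The proofs have not been machine-checked. They use (4) and textbook results in analysis and probability. No theorem of Zeng et al. [2024] or CausalSmith [2026] is assumed.

## C Proofs of the main results

*Proof of Theorem 1.* Put $b_\ell=\gamma\min\{1,d/(n\epsilon\ell)\}$, so that $r_{n,d,\epsilon}=1\wedge\{(n\epsilon)^{-1}+b_L^2\}$.

**1. An oracle inequality.** The two Poisson sizes sum to more than $n$ with probability at most $2/n$. It therefore suffices to study $\widetilde\tau$ on two independent Poisson samples. Lemmas 2 and 3 give

$$\|T_\ell-\tau\|_2\le C\Big\{\frac1{\sqrt{n\epsilon}}+b_\ell+e^{\ell/16}\frac{\sqrt{d\wedge n}}{n\epsilon}\Big\},\qquad\sum_{j>i}|\mathbb EU_j|\le Cb_{2^i}.$$

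The plug-in part cancels in $U_j$, so $s_j:=\operatorname{sd}(U_j)\le Ce^{2^j/16}\sqrt{d\wedge n}/(n\epsilon)$.

For $0\le i\le J$,

$$\widetilde\tau=T_{2^i}-\sum_{1\le j\le i}U_j\mathbf 1\{|U'_j|\le t_j\}+\sum_{i<j\le J}U_j\mathbf 1\{|U'_j|>t_j\}.$$

A term in the first sum has $L^2$ norm at most $\|U_j-U'_j\|_2+t_j=\sqrt2s_j+t_j$. By independence and Markov's inequality, a term in the second has norm at most

$$|\mathbb EU_j|+s_j(|\mathbb EU_j|+s_j)/t_j.$$

If $\epsilon\ge1/4$, then $s_j\le Ct_j$ and $s_j^2/t_j\le Ce^{-2^j/8}/\sqrt n$. Consequently, whenever $\epsilon\ge1/4$ or $i=J$,

$$\|\widetilde\tau-\tau\|_2\le C\Big\{\frac1{\sqrt{n\epsilon}}+b_{2^i}+e^{2^i/4}\frac{\sqrt{d\wedge n}}{n\epsilon}\Big\}.\tag{9}$$

**2. The upper bound.** Clipping keeps the risk at most $4$.

Suppose $\epsilon<1/4$, so that $\gamma>1/2$. If $d>n\epsilon L$, then $r_{n,d,\epsilon}\ge1/4$ and clipping suffices. Otherwise take $i=J$ in (9). We have $2^J\ge L/2$ and

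$$e^{2^J/4}\sqrt d\le(e+d)^{1/4}\sqrt d\le C\gamma d/L,$$

so the last two terms of (9) are at most $Cb_L$.

Suppose $\epsilon\ge1/4$. If $d>n\epsilon L$ or $\gamma^2d\le1$, take $i=0$. Then $b_1\le Cb_L$ and the last term of (9) is at most $C/\sqrt n$. Otherwise take $i=\lfloor\log_2L\rfloor\le J$. Then $b_{2^i}\le2b_L$, and

$$e^{2^i/4}\sqrt d\le\frac{(e+\gamma^2d)^{1/4}}{(\gamma^2d)^{1/2}}\,\gamma d\le\frac{C\gamma d}L.$$

This proves the upper bound in all cases.

**3. Priors for the lower bound.** Lemma 5 with $\alpha=1$ gives

$$\mathsf R_{n,d,\epsilon}\ge\frac1{6(2+n\epsilon)}.\tag{10}$$

This suffices if $n\epsilon\le1$, $d=1$ or $\gamma=0$, so exclude these cases.

Fix $c_0\in(0,1]$ with $\pi\sqrt{c_0}\|\varphi\|_\infty\le1/2$. Put $\ell=8L$ and $u=c_0/\ell$. On $\mathbb R$, define

$$E=\delta_0-\sqrt\ell\,\varphi(\sqrt\ell z)\,dz,\qquad E'=e^{-z^2}E,\qquad H=\frac u{u+z^2}E'.$$

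Then $\widehat E(\xi)=0$ for $\xi^2<\ell$. The continuous part of $H$ has variation at most $\pi\sqrt{u\ell}\|\varphi\|_\infty\le1/2$. Thus

$$H(\mathbb R)\ge\tfrac12,\qquad\|H\|\le\tfrac32,\qquad\int(z^2+z^4)\,d|H|\le Cu.$$

For $b\in\{0,1\}$, the map

$$\Phi_b(z)=\tfrac12\big(u+z^2,\ u+z^2+bu\gamma/\epsilon\big)$$

takes values in $\mathcal C_\epsilon$ and satisfies $\lambda\circ\Phi_b\le z^2+u/(2\epsilon)$. With $K=c_1\min\{d,n\epsilon L\}$, set $D_0=0$ and

$$D_1=K(\Phi_{1\#}H-\Phi_{0\#}H),\qquad\nu=K\sum_b\Phi_{b\#}|H|,\qquad\Lambda=\frac K\ell\sum_b\Phi_{b\#}\Gamma_1.$$

The measure $\nu+\Lambda$ has mass at most $4K$. Its integrals of $\lambda$ and $\lambda^2$ are at most $CK/(\epsilon\ell)$ and $CK/(\epsilon^2\ell)$. For a small universal $c_1$, Lemma 5 therefore applies with $\eta=1$, and

$$\Sigma^2\le\frac C{n\epsilon},\qquad\Delta=\frac{Ku\gamma}{8n\epsilon}H(\mathbb R)\ge c\,c_1b_L.$$

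**4. Their divergence.** Counts with mean $\Phi_b(z)$ are obtained by splitting a $\mathrm{Poi}(z^2)$ count fairly and adding an independent pair with law

$$O_b=\mathrm{Poi}(u/2)\otimes\mathrm{Poi}\{u(1+b\gamma/\epsilon)/2\}.$$

These laws satisfy

$$\chi^2(O_1-O_0;O_1+O_0)\le\min\{2,\ e^{u\gamma^2/(2\epsilon^2)}-1\}\le C\gamma^2,$$

using the first entry when $\epsilon<1/4$ and the second otherwise. Moreover,

$$x_1D_1=\frac{Ku}2(\Phi_{1\#}E'-\Phi_{0\#}E'),\qquad x_1\Lambda\ge\frac K{2\ell}\sum_b\Phi_{b\#}(z^2\Gamma_1).$$

Data processing, multiplicativity and Lemma 6 give

$$\chi\le\frac{Ku^2\ell}2\,\chi^2\big(\mathsf QE';\mathsf Q(z^2\Gamma_1)\big)\,\chi^2(O_1-O_0;O_1+O_0)\le CK\gamma^2e^{-L}\le Cc_1.$$

Choose $c_1$ so that $\chi\le1/8$. Then (8) gives $\sqrt{\mathsf R_{n,d,\epsilon}}+C/\sqrt{n\epsilon}\ge cb_L$. Combining this with (10) proves the lower bound. ∎

*Proof of Proposition 1.* For a given $W$ write $F_a=\lambda-x_aW_a$, and put $\varrho=\epsilon/(1-\epsilon)$.

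**1. Shape.** As an infimum of nondecreasing affine functions, $B_\epsilon$ is concave and nondecreasing. It is at most $\kappa_\epsilon\theta$, and $\kappa_\epsilon<\infty$ because $F^1$ is bounded on $\mathcal C_\epsilon$. The constant choice $W_a=1/(1-\epsilon)$ gives $B_\epsilon\le\gamma/\{2(1-\epsilon)\}$.

For any $W$, the limits of $\mathcal E_W/\lambda$ at the origin along the two axes have sum

$$\frac12\sum_a\{|1-\epsilon W_a(0)|+|1-(1-\epsilon)W_a(0)|\}\ge\frac\gamma{1-\epsilon}.\tag{11}$$

A family with $\mathcal E_W\le C(1+\lambda)$ has $|W_a|\le C'$ on $|z|\ge1/2$. By (5), $\|W_a\|_\infty\le C'+\|W_a\|_\infty/2$. Montel's theorem and (5) then give locally uniform subsequential limits in $\mathcal W_1^2$.

Apply this to near-minimizers $(W,u,v)$. As $\theta\downarrow0$ we have $v\to0$, and a limit satisfies $\mathcal E_W\le\lim B_\epsilon(\theta)/\theta$. This proves the first limit. As $\theta\to\infty$ we have $u\to0$, and a limit satisfies $\mathcal E_W\le B_\epsilon(\infty)\lambda$. Now (11) proves the second limit. Positivity follows by concavity.

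**2. Upper bound on $\kappa_\epsilon$.** The entire function $g(w)=-\pi w^{-1}\cos\sqrt{w+\pi^2/4}$ has $g(0)=1$, and $|g(w)|\le\pi/w$ for $w>0$. Take

$$F_a=\Big(x_{1-a}-\frac{\varrho+\varrho^{-1}}2x_a\Big)\,g\Big(\frac{x_a}{1-\epsilon}\Big).$$

Since $|x_a(z)|\le(1-\epsilon)|z|^2$, the function $(\lambda-F_a)/x_a$ belongs to $\mathcal W_1$. On $\mathcal C_\epsilon$, the first factor has modulus at most $\gamma x_a/\{2\epsilon(1-\epsilon)\}$. Hence $|F_a|\le\pi\gamma/(2\epsilon)$.

**3. Lower bounds on $\kappa_\epsilon$.** Suppose $\sup\mathcal E_W=S<\infty$. For real $t$, at $z=(t/\sqrt\varrho,it)$ we have $x_1=0$ and $F_1=\gamma t^2/\epsilon$. Applying (4) in $z_2$ gives $\gamma t^2/\epsilon\le2S\cosh t$. Thus $S\ge c_*\gamma/(2\epsilon)$.

By (11), for a suitable axis and suitable signs, $h=\frac12(\pm F_1\pm F_0)$ satisfies $h(t)=bt^2+O(t^4)$ with $b\ge\gamma/\{2(1-\epsilon)\}$. This function is even, has type at most one, and is bounded by $S$.

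Let $\omega(w)=\operatorname{sinc}\sqrt{w+\pi^2/4}$. Then $\omega(0)=2/\pi$, the zeros of $\omega$ are $w_j=\pi^2(j^2-\frac14)$ for $j\ge1$, and $|\omega'(w_j)|=1/(2\pi^2j^2)$. By (4), $h(\sqrt w)/\{w^2\omega(w)\}=O(|w|^{-3/2})$ on the circles $|w+\pi^2/4|=\pi^2(j+\frac12)^2$. Its residues therefore sum to zero, and

$$\frac{\pi b}2\le\frac{2S}{\pi^2}\sum_{j\ge1}\frac{j^2}{(j^2-1/4)^2}=\frac S2.$$

Thus $S\ge\pi\gamma/\{2(1-\epsilon)\}$. The asymptotics as $\epsilon\uparrow1/2$ follow from the bounds.

**4. The limit as $\epsilon\downarrow0$.** Fix $s\in(0,1)$ and $\eta>0$. Put $\psi=G((1-s)^2(t^2+w^2))$ and

$$V(t,w)=\psi\,\frac{t^2}{\cosh st}\,\frac{\cos sw-\cosh st}{t^2+w^2}.$$

On $\mathbb R^2$, this function is continuous and $|V|\le2\psi$. For real $t$ it is entire in $w$, of type at most $s'=(1+s)/2$. So $|V|\le2e^{s'|\operatorname{Im}w|}$ by (4).

Let $V_R$ be its convolution in $t$ with $R\varphi(Rt)$. This is entire, with $|V_R|\le Ce^{2R|\operatorname{Im}t|+s'|\operatorname{Im}w|}$. Since $(1+t^2+w^2)V\in C_0(\mathbb R^2)$ and $\varphi$ is Schwartz, we can fix $R$ with $\sup(t^2+w^2)|V_R-V|\le\eta$. Then $\Psi=t^2\psi+(t^2+w^2)V_R$ is uniformly within $\eta$ of

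$$\Psi_0=\psi\,t^2\cos(sw)/\cosh(st).$$

Set $F_1(z)=(\gamma/\epsilon)\Psi(\sqrt\varrho z_1,z_2)$ and $F_0(z_1,z_2)=F_1(z_2,z_1)$. Under this substitution, $t^2+w^2=x_1/(1-\epsilon)$ and $(\gamma/\epsilon)t^2=\lambda-x_1/(1-\epsilon)$. Hence $(\lambda-F_a)/x_a\in\mathcal W_1$ once $s'+2R\sqrt\varrho\le1$.

We have $|\Psi_0|\le\min\{c_*/s^2,\ t^2,\ C_s/w^2\}$. If $|z_1|\le\varrho^{-1/4}$, then $|\Psi_0(\sqrt\varrho z_1,z_2)|\le\sqrt\varrho$. Otherwise $|\Psi_0(\sqrt\varrho z_2,z_1)|\le C_s\sqrt\varrho$. Therefore

$$\limsup_{\epsilon\downarrow0}2\epsilon\kappa_\epsilon\le c_*/s^2+2\eta.$$

Let $\eta\downarrow0$ and $s\uparrow1$, and combine with step 3. ∎

*Proof of Theorem 2.* Constants here may depend on $\epsilon$ and on the auxiliary choices, which are fixed before $n\to\infty$. Put $\theta=d/\{4n\log(ed)\}$. By Proposition 1, the claimed risk has order

$$a_n=1/n+(1\wedge\theta)^2.$$

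To prove uniformity, it suffices to consider sequences along which $\theta\to\theta_\infty\in[0,\infty]$ and $d$ is either bounded or tends to infinity.

**1. Upper bound.** If $\theta_\infty=\infty$, use

$$\frac1{2(1-\epsilon)n}\sum_i(2A_i-1)(2Y_i-1).$$

Its variance is at most $1/n$. Its absolute bias is at most

$$\frac12\sum_kp_k\Big\{\Big(1-\frac{\pi_k}{1-\epsilon}\Big)+\Big(1-\frac{1-\pi_k}{1-\epsilon}\Big)\Big\}=\frac\gamma{2(1-\epsilon)}=B_\epsilon(\infty).$$

Now let $\theta_\infty<\infty$ and fix $\eta\in(0,1/4)$. If $\theta_\infty=0$, choose a feasible $(W,u,v)$ with $v=0$ and $u\le\kappa_\epsilon+\eta$. Otherwise choose one with $u\theta_\infty+v\le B_\epsilon(\theta_\infty)+\eta$. Take $F$ from Lemma 4, and put

$$\ell=4(1+\eta)^{-4}\log(ed),\qquad n'=n-n^{2/3}.$$

Apply $T_{F(\ell\cdot)/\ell}$ to a subsample of size $\mathrm{Poi}(n')$, returning zero if this size exceeds $n$. That event has probability $o(1/n)$.

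By Lemmas 2 and 4, the absolute bias of the Poisson statistic is at most

$$\frac{(u+\eta)d}{n'\ell}+v=(1+o(1))(1+\eta)^4(u+\eta)\theta+v.$$

For some $c>0$, its standard deviation is at most $\{4\epsilon(1-\epsilon)n'\}^{-1/2}+Cd^{1-c}/n$. The last term is $o(n^{-1/2})$ for bounded $d$ and $o(\theta)$ for $d\to\infty$, so it is $o(\sqrt{a_n})$. Letting $\eta\downarrow0$ proves the upper bound.

**2. Lower bound.** For bounded $d$, use $\mathsf R_{n,d,\epsilon}\ge\beta_{\sqrt n}(n)\sim1/\{4\epsilon(1-\epsilon)n\}$.

Suppose $d\to\infty$. Fix $\theta_0>0$ and $\eta\in(0,1)$, and take the measures of Lemma 7 at $\theta_0$. Put

$$\ell=4(1+\eta)^2\log(ed),\qquad K=\min\Big\{\frac{(1-\eta)d}{\theta_0},n\ell\Big\},\qquad w=\frac K{n\ell}=\min\Big\{\frac{(1-\eta)\theta}{(1+\eta)^2\theta_0},1\Big\}.$$

With $S(z)=z/\sqrt\ell$, define

$$\nu=Kx_\#(e^{-\eta|z|^2}S_\#\nu^*),\qquad D_a=Kx_\#(e^{-\eta|z|^2}S_\#D_a^*),\qquad\Lambda=\frac K{\ell^2}x_\#\Gamma_\eta.$$

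The mass of $\nu+\Lambda$ is at most $(1-\eta+o(1))d$, and its integral of $\lambda$ is at most $(1+o(1))nw$. So Lemma 5 applies for large $n$.

Since $\lambda e^{-\eta\lambda}$ is bounded, $\Sigma^2\le Cw/n=o(a_n)$. Dominated convergence gives

$$\Delta=\frac w{2(1+\eta)}\int\lambda e^{-\eta\lambda/\ell}\,d(D_1^*+D_0^*)\ge\frac w{1+\eta}\{B_\epsilon(\theta_0)-o(1)\}.$$

To bound $\chi$, let $E_a=S_\#(x_aD_a^*)$. Then $\|E_a\|\le1$, its transform vanishes for $|\xi|^2<\ell$, and

$$x_aD_a=\frac K\ell x_\#(e^{-\eta|z|^2}E_a),\qquad x_a\Lambda\ge\frac{\epsilon K}{\ell^2}x_\#(|z|^2\Gamma_\eta).$$

Counts with mean $x(z)$ arise from independent $\mathrm{Poi}(z_1^2)$ and $\mathrm{Poi}(z_2^2)$ counts by treating their units with probabilities $\epsilon$ and $1-\epsilon$. Data processing and Lemma 6 therefore give

$$\chi\le CKe^{-\ell/\{4(1+\eta)\}}\le Cd^{-\eta}\to0.$$

Apply (8) with $\alpha=\sqrt n$. If $\theta_\infty=0$, then $w\to0$ and $n_0/n'\to1$, so

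$$\mathsf R_{n,d,\epsilon}\ge(1-o(1))\left\{\frac1{4\epsilon(1-\epsilon)(1+\eta)n}+\frac{(1-\eta)^2}{(1+\eta)^6}\frac{B_\epsilon(\theta_0)^2}{\theta_0^2}\,\theta^2\right\}.$$

Let $\eta\downarrow0$ and $\theta_0\downarrow0$, and use Proposition 1.

If $\theta_\infty>0$, choose $\theta_0<\theta_\infty$ and then $\eta$ so small that eventually $w=1$. This gives $\liminf\sqrt{\mathsf R_{n,d,\epsilon}}\ge B_\epsilon(\theta_0)/(1+\eta)$. Letting $\eta\downarrow0$ and $\theta_0\uparrow\theta_\infty$ completes the proof. ∎
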